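# Loss and recovery of integral action in structure-free adaptive finite-time control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A control loop is in trim when it carries a constant load at zero error. This brief asks whether trim remains stable when a PID loop is augmented with the adaptive law of Li, Liu and Baldi, which has a surface exponent $\gamma$ and a leakage exponent $v$. The plants are fully actuated $C^1$ Euler-Lagrange systems with the standard bounds. If $\gamma<1/2$, every trim with all integrator states nonzero is unstable, whatever the gains. With one degree of freedom, some tuning stabilizes the trims of all constant loads if and only if $\gamma\ge1/2$ and $v=1$. We then redesign the integral action. For suitable exponents, bounded references with three bounded derivatives, and bounded Lipschitz disturbances, the new continuous control tracks exactly after a finite time, from every initial state. It needs exact position and velocity measurements, but no model and no known bounds.

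## I. Introduction

Autopilots contain integrators so that a vehicle can return to its set point after its payload changes. Li, Liu and Baldi [1] augment such PID loops with adaptive and finite-time actions that use no structural knowledge of the vehicle. Like its predecessors [2], [3], their analysis concerns convergence to a residual set. It does not say whether the integrator still removes the error. Two features of [1] make this uncertain: the regressor places the integral of the error and a fractional power of the error in one norm, and the adaptive gains have fractional leakage.

Methods that do remove the error can be divided into asymptotic and finite-time ones. Linear PID control with scalar gains regulates globally with one degree of freedom, but can fail with more [4]. Nonlinear integrators give global regulation under model-dependent gain conditions [5], or semiglobal tracking [6]. Homogeneous integral controllers reject Lipschitz disturbances of a double integrator in finite time [7], [8]. Their gains must be suitably matched [9], although the disturbance bound can be removed by adaptation [10]. For Euler-Lagrange systems, related continuous designs use accelerations or their reconstruction [11], use a known regressor and excitation [12], or converge to a prescribed residual set [13].

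This work determines when the augmentation in [1] destabilizes trim, and shows how to obtain zero error without structural knowledge. It contributes by:

- a) Proving that, for $\gamma<1/2$ and any gains, an arbitrarily small load change can cause an excursion of fixed size from any trim whose integrator states are all nonzero.
- b) Proving that, with one degree of freedom, one tuning can stabilize all trims exactly when $\gamma\ge1/2$ and $v=1$.
- c) Giving a continuous control that achieves global exact tracking in finite time, for the plants and references of Section II and bounded Lipschitz disturbances. The exponents obey explicit inequalities, and no gain depends on the plant. To our knowledge, this combination is new for an unknown inertia matrix and quadratic Coriolis forces.

Section II states the problem. Section III analyzes the law of [1], and Section IV presents the redesign. Section V discusses the ArduPilot tuning.

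**Notations:** The Euclidean and maximum norms are $\|\cdot\|$ and $|\cdot|_\infty$, and $x_+=\max\{x,0\}$. The unit saturation $\operatorname{sat}$ and $\operatorname{sig}^a(x)=|x|^a\operatorname{sign}(x)$ act entrywise. In differential equations, $\operatorname{sign}(0)=\operatorname{sig}^0(0)$ may take any value in $[-1,1]$. Stability claims cover all solutions. The positive constants $c,K$ may change between occurrences.

## II. Preliminaries and Problem Formulation

The plant is the Euler-Lagrange (EL) system
$$M(q)\ddot q+C(q,\dot q)\dot q+G(q)+F(\dot q)+d(t)=u,\qquad q\in\mathbb R^n,\tag{1}$$
with the properties used in [1]. All constants in them are unknown.

**Property 1:** $\|C\|\le\bar c\|\dot q\|$, $\|G\|\le\bar g$, $\|F\|\le\bar f\|\dot q\|$ and $\|d\|\le\bar d$.

**Property 2:** $M$ is symmetric and $0<m_1\mathbb I_n\le M\le m_2\mathbb I_n$.

**Property 3:** $\dot M-2C$ is skew symmetric, so that $\dot M=C+C^T$.

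We also assume throughout that $M,C,G,F$ are $C^1$, that $d$ is measurable, and that the reference $q_d$ and its first three derivatives are bounded. Let $e=q-q_d$. The *load* is the input that exact tracking requires:
$$\ell=M(q_d)\ddot q_d+C(q_d,\dot q_d)\dot q_d+G(q_d)+F(\dot q_d)+d.$$

The law of [1] is
$$\begin{aligned}
s&=\dot e+\lambda_1e+\lambda_2z+\lambda_3\Delta_\varepsilon(e),\qquad \dot z=e,\\
u&=-\Lambda s-\rho\operatorname{sat}(s/\mu)-\sigma\operatorname{sig}^v(s),\qquad \xi=(e+\operatorname{sig}^\gamma(e),\dot e,z),
\end{aligned}\tag{2}$$
$$\rho=\sum_{i=0}^2\hat\theta_i\|\xi\|^i,\qquad \dot{\hat\theta}_i=\|s\|\|\xi\|^i-\beta_i\hat\theta_i^v,\qquad\hat\theta_i\ge0.\tag{3}$$
Here $0<\gamma<1$ and $0<v\le1$. The gains are a positive definite $\Lambda$, positive diagonal $\lambda_k$, and scalars $\sigma,\beta_i,\varepsilon>0$ and $\mu\ge0$. For $\mu=0$, $\operatorname{sat}(s/\mu)$ means $\operatorname{sign}(s)$. That version is analyzed in [1], while $\mu>0$ is implemented.

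The $j$th entry of $\Delta_\varepsilon(e)$ is $\operatorname{sig}^\gamma(e_j)$ if $|e_j|>\varepsilon$, and otherwise
$$(2-\gamma)\varepsilon^{\gamma-1}e_j+(\gamma-1)\varepsilon^{\gamma-2}\operatorname{sig}^2(e_j).$$
We use the following variant of [1, Lemma 2].

**Lemma 1:** *The map $\Delta_\varepsilon$ is $C^1$ and preserves signs. It satisfies $\|\dot\Delta_\varepsilon\|\le2\varepsilon^{\gamma-1}\|\dot e\|$ and $|\Delta_\varepsilon(e)-\operatorname{sig}^\gamma(e)|_\infty\le\varepsilon^\gamma$.*

*Proof.* Values and slopes match at $|e_j|=\varepsilon$. The slope is positive and decreases with $|e_j|$ from $(2-\gamma)\varepsilon^{\gamma-1}$. On $[0,\varepsilon]$, both odd functions take values in $[0,\varepsilon^\gamma]$. ∎

When $q_d$ and $d$ are constant, a *trim* is an equilibrium of (1)–(3). It has the form
$$e=\dot e=0,\quad z=\bar z,\quad \hat\theta_i=\bar\theta_i:=\big(\|\lambda_2\bar z\|\,r^i/\beta_i\big)^{1/v},\quad u=\ell,$$
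where $r=\|\bar z\|$. We write $R=\bar\theta_1+2r\bar\theta_2$, and call the trim *loaded* if no entry of $\bar z$ vanishes.

For $n=1$, the map $\bar z\mapsto\ell$ is an odd decreasing homeomorphism of $\mathbb R$. Each load then has exactly one trim, which is loaded if $\ell\ne0$. For $\mu>0$ and diagonal $\Lambda$, a trim is loaded whenever no entry of $\ell$ vanishes.

**Problem:** Determine for which exponents (2)–(3) can hold every constant load at a stable trim. Then find a continuous structure-free augmentation that makes the tracking error vanish in finite time.

## III. Stability of the trim

There are two obstructions, one from the regressor (Sect. III-A) and one from the leakage (Sect. III-B). Put $\zeta=z-\bar z$, $\vartheta_i=\hat\theta_i-\bar\theta_i$ and $X=(\zeta,e,\dot e,\vartheta)$.

### A. Effect of the regressor

**Theorem 1.** *Let $\gamma<1/2$, with $n$, $v$ and the gains arbitrary. At a loaded trim, set*
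$$a=-\frac{R}{2r}M(q_d)^{-1}\operatorname{sat}(\lambda_2\bar z/\mu)\ne0.$$
*There are $T,\delta>0$ such that the following holds for all sufficiently small $\iota_1,\iota_2\ge0$, not both zero. Start at the trim, except that $\dot e(0)=\iota_1a$, and replace $d$ by $d-\iota_2M(q_d)a$. Then every solution has $\|e(T)\|\ge\delta$.*

*In particular, the trim is unstable. Moreover, some solution leaves it with no perturbation at all.*

*Proof.* Let $h=\|e+\operatorname{sig}^\gamma(e)\|^2$, so that $h\ge\|e\|^{2\gamma}$ and
$$\|\xi\|=(\|z\|^2+\|\dot e\|^2+h)^{1/2}.$$
Near a loaded trim, the vector field is Lipschitz in $(X,h)$ and smooth in $h$. Expanding in $h$ gives
$$\ddot e=(h+\iota_2)a+O(\|X\|+h^2),\qquad \|\dot X\|\le K(\|X\|+h+\iota_2).$$
Define the nondecreasing function $J(t)=\iota_1+\int_0^t(h+\iota_2)$. For $t\le1$, Gronwall's inequality gives $\|X\|\le KJ$. Hence
$$\dot e=Ja+O\big(t+\sup\nolimits_{[0,t]}h\big)J.$$

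The vector field is locally bounded. We can therefore fix $T$ so small that, for all small $\iota_1,\iota_2$, these estimates hold on $[0,T]$, $J\le1$, and $\phi=a^Te/\|a\|$ satisfies $\dot\phi\ge\|a\|J/2$. Then $\phi,J>0$ on $(0,T]$ and $\dot J\ge\phi^{2\gamma}$. The weighted arithmetic-geometric mean inequality yields
$$\frac{d}{dt}(\phi J)\ge\frac{\|a\|}2J^2+\phi^{1+2\gamma}\ge c(\phi J)^\alpha,\qquad\alpha=\frac{2+4\gamma}{3+2\gamma}<1.$$
Integrating,
$$\|e(T)\|\ge\phi(T)J(T)\ge\big(c(1-\alpha)T\big)^{1/(1-\alpha)}=:\delta,$$
independently of $\iota_1,\iota_2$. For the last claim, take $\iota_2=0$, let $\iota_1\to0$, and apply the Arzelà–Ascoli theorem. ∎

**Remark 1 (Source of the instability).** The patch $\Delta_\varepsilon$ smooths the surface but not the regressor. When $z\neq0$, the norm $\|\xi\|$ turns the odd term $\operatorname{sig}^\gamma(e)$ into an even force of order $\|e\|^{2\gamma}$. For $\gamma<1/2$, this force dominates every linear restoring term. The resulting nonuniqueness is of the kind known from Norton's dome [14].

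### B. Effect of the leakage

Let $n=1$ and $\lambda=\lambda_1+\lambda_3(2-\gamma)\varepsilon^{\gamma-1}$.

**Theorem 2.** *Fix a plant with $n=1$ and a set point. There are gains for which the trim of every constant load is Lyapunov stable if and only if $\gamma\ge1/2$ and $v=1$. More precisely, for $\gamma\ge1/2$:*

*(a) If $v<1$, then for any gains the trim is unstable for all sufficiently large $|\ell|$.*

*(b) If $v=1$, take $\beta_i=\lambda$, $\Lambda$ sufficiently large, then $\lambda_2$ sufficiently small, and $\mu\le\lambda_2$. Every trim is then locally exponentially stable.*

*Proof.* By Theorem 1, it suffices to prove (a) and (b). Reflecting $q$ if necessary, take $\bar z=r\ge0$. Let $\tilde s=s-\lambda_2r$. Set $\chi=1$ if $\gamma=1/2$, and $\chi=0$ otherwise. For fixed $r>0$, up to remainders $o(\|X\|)$,
$$\begin{gathered}
\tilde s=\dot e+\lambda e+\lambda_2\zeta,\qquad \|\xi\|-r=y:=\zeta+\frac{\chi|e|}{2r},\\
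\rho-\bar\rho=\sum_ir^i\vartheta_i+Ry,\qquad\dot\vartheta_i=r^i(\tilde s+i\lambda_2y)-\beta_i'\vartheta_i,
\end{gathered}\tag{4}$$
where $\bar\rho$ is the trim value of $\rho$ and $\beta_i'=v\beta_i\bar\theta_i^{v-1}$. All test functions below are continuous and piecewise quadratic. The remainders change their derivatives by $o(\|X\|^2)$, which preserves definite estimates near a fixed trim, so we omit them.

Introduce
$$\begin{gathered}
m=M(q_d),\quad\kappa=\Lambda+\sigma v(\lambda_2r)^{v-1},\quad D=(\kappa+F'(0))/m,\\
S=1+r^2+r^4,\quad P=G'(q_d)+\kappa\lambda+S,\quad\omega_i=r^i\vartheta_i-r^{2i}e.
\end{gathered}$$
When $\lambda_2r>\mu$, the saturation is locally constant, and (4) gives
$$\begin{aligned}
m\ddot e&=-mD\dot e-Pe-\kappa\lambda_2\zeta-Ry-\textstyle\sum_i\omega_i,\\
\dot\omega_i&=-\beta'_i\omega_i+r^{2i}\big[(\lambda-\beta_i')e+\lambda_2(\zeta+iy)\big].
\end{aligned}\tag{5}$$

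*Part (a).* Let $Q=R+\kappa\lambda_2$, which is of order $r^{1+3/v}$. As $r\to\infty$, we have $r^4/Q\to0$ and $\beta_i'\to0$, while $D$ stays bounded. Set
$$\begin{gathered}
\Omega=\sqrt{Q/m},\quad p=\dot e/\Omega,\quad\eta_i=\omega_i/Q,\quad\phi=\zeta+\textstyle\sum_i\eta_i,\\
f(e)=\big(Pe+\chi R|e|/(2r)\big)/Q.
\end{gathered}$$
Then
$$\dot e=\Omega p,\qquad\dot p=-Dp-\Omega\big(f(e)+\phi\big).\tag{6}$$
Write $Y=(e,p,\phi,\eta)$, and let $o(1)$ refer to $r\to\infty$. We have $f(e)=o(1)|e|$, $\dot\eta=o(1)\|Y\|$ and $\dot\phi=e+o(1)\|Y\|$. Consider
$$W=\Big[\frac{p^2}2+\int_0^ef+\phi e\Big]+(D+1)\Big[\frac{ep}\Omega+\frac{\phi^2}2\Big]-\frac{\phi p}\Omega-\|\eta\|^2.$$
Up to $o(1)\|Y\|^2$, its four terms have derivatives $e^2-Dp^2$, $(D+1)p^2$, $\phi^2$ and $0$. Thus
$$\dot W=e^2+p^2+\phi^2+o(1)\|Y\|^2.$$
Also $W\le K(e^2+p^2+\phi^2)-\|\eta\|^2$, with $K$ independent of $r$. For large $r$, it follows that $\dot W\ge c\|Y\|^2$ wherever $W>0$. Since $W>0$ on the $p$-axis away from zero, Chetaev's theorem gives instability.

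*Part (b).* Now $\kappa=\Lambda+\sigma$, $\beta_i'=\lambda$ and $R=\lambda_2S_1/\lambda$, where $S_1=r^2+2r^4$. Assume $\lambda_2\le1$.

*Case I: $0\le r\le1$.* Put $x=\lambda_2\zeta$. From (4), or directly from (1)–(3) if $r=0$,
$$\begin{aligned}
\dot e&=\tilde s-\lambda e-x,\qquad\dot\vartheta=-\lambda\vartheta+O(|\tilde s|+|e|+|x|),\\
M\dot{\tilde s}&=-\kappa\tilde s-\rho\big[\operatorname{sat}(s/\mu)-\operatorname{sat}(\lambda_2r/\mu)\big]+O(|\tilde s|+|e|+|x|+\|\vartheta\|).
\end{aligned}$$
The second saturation is read as zero if $r=0$. The constants are independent of $r,\lambda_2,\Lambda,\mu$, and the bracket has nonnegative product with $\tilde s$. For a small fixed $\iota>0$, the function
$$V=\tfrac12(\tilde s^2+e^2+\lambda_2\zeta^2)+\iota xe+\iota^2\|\vartheta\|^2$$
is positive definite and satisfies
$$\dot V\le-(\kappa/m_2-K)\tilde s^2-c(e^2+x^2+\|\vartheta\|^2)$$
by Young's inequality. Fix $\Lambda$ so large that this is negative definite, $D>0$, and $G'(q_d)+\kappa\lambda\ge0$.

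*Case II: $r>1$.* Since $\mu\le\lambda_2$, (5) applies. Constants are now independent of $r$ and $\lambda_2$, and $S\le P\le KS$. Set
$$\eta=\frac{\sum_i\omega_i-\lambda_2(S+S_1)\zeta/\lambda}{P},\qquad g=\frac{\kappa+(S+2S_1)/\lambda}{P},\qquad x=\lambda_2g\zeta.$$
Then $c\le g\le K$, $\dot x=\lambda_2ge$ and $\dot\eta=-\lambda\eta+O(\lambda_2)|e|$. Equation (6) holds again, now with
$$\Omega=\sqrt{P/m},\quad p=\dot e/\Omega,\quad\phi=x+\eta,\quad f(e)=e+\chi R|e|/(2rP).$$
For small $\lambda_2$, the slopes of $f$ lie in $[1/2,3/2]$. Define $\tilde e=e-f^{-1}(-\phi)$ and
$$E=\frac{p^2}2+\int_{f^{-1}(-\phi)}^e\big(f(\tau)+\phi\big)d\tau+\frac{\iota\tilde ep}{\Omega}.$$
For a small fixed $\iota>0$, $E$ is comparable to $p^2+\tilde e^2$, and
$$\dot E=-(D-\iota)p^2-\iota\tilde e(f(e)+\phi)-\iota D\tilde ep/\Omega+O(|\dot\phi|)(|\tilde e|+|p|).$$
Use $\tilde e(f(e)+\phi)\ge\tilde e^2/2$, $\Omega\ge m^{-1/2}$ and $xf^{-1}(-x)\le-2x^2/3$ to obtain
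$$\begin{aligned}
\dot E&\le-c(p^2+\tilde e^2)+K(\eta^2+\lambda_2^2e^2),\\
\tfrac d{dt}\eta^2&\le-\lambda\eta^2+K\lambda_2^2e^2,\\
\tfrac d{dt}x^2&\le\lambda_2(-cx^2+K\tilde e^2+K\eta^2).
\end{aligned}$$
Note that $e^2\le K(\tilde e^2+x^2+\eta^2)$. Choose $N$ large and then $\lambda_2$ small, both independently of $r$. The derivative of $E+N\eta^2+x^2$ is then negative definite in $(p,\tilde e,\eta,x)$. By (5), adding a small $r$-dependent multiple of $\omega_0^2+\omega_1^2$ gives an exponential Lyapunov function for all six states. ∎

**Remark 2 (Several degrees of freedom).** For $\gamma>1/2$ and $v<1$, instability at large loads occurs for every $n$ and all gains. Take $\bar z=r\hat z$, where $\hat z$ is a unit vector with nonzero entries and $\hat z^TM(q_d)^{-1}\operatorname{sign}(\hat z)\ne0$. Almost every $\hat z$ qualifies.

For large $r$, the vector field is $C^1$ near the trim. In its Jacobian $A$, the block from $\zeta$ to $\ddot e$ is $-RM^{-1}\operatorname{sign}(\hat z)\hat z^T+O(1)$. The couplings to and from $\vartheta$ are $O(r^2)$, and all other entries are bounded. Therefore
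$$\operatorname{tr}A=O(1),\quad\operatorname{tr}A^2=O(r^4),\quad\operatorname{tr}A^3=-3R\,\hat z^TM^{-1}\operatorname{sign}(\hat z)+O(r^4).$$
If no eigenvalue had positive real part, the real parts would be $O(1)$ and the squared imaginary parts $O(r^4)$. This would give $\operatorname{tr}A^3=O(r^4)$, contradicting $R/r^4\to\infty$.

## IV. Sliding surface and adaptive control redesign

Both obstructions arise because the integrator, which stores the load, enters the regressor. We remove it from $\xi$ and $s$, and let it integrate the added control action.

### A. Adaptive control law

Keep (3), and replace (2) by
$$\begin{aligned}
s&=\dot e+\lambda_1e+\lambda_3\operatorname{sig}^\gamma(e),\qquad\xi=(e+\operatorname{sig}^\gamma(e),\dot e),\\
\psi&=\rho\operatorname{sat}(s/\mu)+\sigma\operatorname{sig}^v(s),\\
u&=-K_Pe-K_D\dot e-w-\psi,\\
\dot w&=K_Ie+k_1\psi+k_2\sigma\operatorname{sat}(\operatorname{sig}^b(s)).
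\end{aligned}\tag{7}$$
The matrices $K_P,K_I,K_D$ of the existing PID loop are arbitrary, and $\mu,k_1,k_2>0$. The gain $\sigma$ is absolutely continuous, with $\sigma(0)>0$ and $0\le\dot\sigma\le k_3$ for a given $k_3>0$. The exponents satisfy
$$0\le b<v<1,\qquad b>2v-1,\qquad\frac1{2-v}<\gamma<1.\tag{8}$$
An example is $(\gamma,v,b)=(2/3,1/3,0)$. The input $u$ is continuous even for $b=0$.

Exact tracking will need the following condition.

**(H)** The load is Lipschitz, with $|\dot\ell|_\infty\le L$. If $b>0$, then $L=0$.

For $b=0$, (H) holds whenever $d$ is Lipschitz. The constant $L$ is not used in (7).

### B. Stability analysis

**Lemma 2:** *All solutions of (1), (3), (7) exist for all $t\ge0$. The signals $e,\dot e,\hat\theta_i$ and $w/\sigma$ have an ultimate bound that is independent of the initial state. This bound depends on $\sigma(\cdot)$ only through a positive lower bound for $\sigma$.*

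*Proof.* Let $p=\dot e+\lambda_1e+\lambda_3\Delta_1(e)$ and $Q=1+\|e\|^2+\|p\|^2$. Let $w_0$ solve
$$\dot w_0=-k_1w_0+k_2\sigma\operatorname{sat}(\operatorname{sig}^b(s)),\qquad w_0(0)=0,$$
with the same selection of the sign as in (7). Since $\sigma$ is nondecreasing, $|w_0|_\infty\le k_2\sigma/k_1$. Set $y=w-w_0+k_1Mp$. Lemma 1 and Properties 1–3 give
$$M\dot p+Cp=-\psi-w_0-y+O(Q),\qquad\dot y=-k_1y+O(Q).\tag{9}$$
The action $\psi$ cancels in the second equation, and the constants do not involve $\sigma$. Also $\frac d{dt}\|e\|\le-c\|e\|+\|p\|$. By Young's inequality, we can choose $N_1$ and then $N_2$ so that $U=N_1\|y\|^{3/2}+N_2\|e\|^3$ satisfies
$$\dot U\le-2\|y\|^{3/2}-2\|e\|^3+K(1+\|p\|^3).$$

By Lemma 1, $\sum_j|s_j-p_j|\le\operatorname{tr}\lambda_3$. Every odd nondecreasing function $g$, applied entrywise, therefore satisfies
$$p^Tg(s)\ge(|s|_\infty-\operatorname{tr}\lambda_3)\,g(|s|_\infty).$$
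Hence there is $c_1$, independent of $\sigma$, such that $p^TMp>c_1$ implies
$$p^T(\sigma\operatorname{sig}^v(s)+w_0)\ge0,\quad p^T\operatorname{sat}(s/\mu)\ge c_2\|s\|,\quad\|s\|\|\xi\|^2\ge c\|p\|^3,$$
where $c_2=1/(2\sqrt n)$. The last inequality uses $\|s\|\le K\|\xi\|$. For $\Theta>0$, consider
$$V=\tfrac12(p^TMp-c_1)_++\tfrac{c_2}2(\Theta-\hat\theta_2)_+^2+U.$$
Where $p^TMp>c_1$, (9) bounds the derivative of the first term by
$$-c_2\hat\theta_2\|s\|\|\xi\|^2+\|y\|^{3/2}+\|e\|^3+K(1+\|p\|^3).$$
Elsewhere that derivative vanishes almost everywhere, and $p$ is bounded. The derivative of the second term is at most
$$-c_2(\Theta-\hat\theta_2)_+\|s\|\|\xi\|^2+c_2\beta_2\Theta^{1+v}.$$
Since $\hat\theta_2+(\Theta-\hat\theta_2)_+\ge\Theta$, a large fixed $\Theta$ gives
$$\dot V\le-\|y\|^{3/2}-\|e\|^3-\|p\|^3+K\le-cV+K.$$
This bounds $e,p,y$, and hence $\dot e$ and $w/\sigma$. The leakage in (3) then bounds each $\hat\theta_i$. As $\sigma$ grows at most linearly, there is no finite escape. ∎

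To study exact convergence, define
$$a=-\operatorname{sig}^{1/v}\Big(\frac{w+\ell}\sigma\Big),\qquad\mathcal N=\max\{|s|_\infty,\ |a|_\infty,\ |\lambda_3\operatorname{sig}^\gamma(e)|_\infty\}.$$
The vector $a$ is the value of $s$ at which $\sigma\operatorname{sig}^v(s)$ balances the uncompensated load. Set
$$\alpha=\min\{2-v-1/\gamma,\ 1+b-2v\},\quad K_1=3\sqrt{nm_2/m_1},\quad K_0=7(K_1+1).$$
By (8), $0<\alpha<1-v$.

**Lemma 3:** *Assume (8) and (H), and fix $B,\sigma_0>0$ and $0<\tau\le1$. There is $\iota_0>0$ with the following property. Suppose that, for some $r>0$, at time $t_0$,*
$$\mathcal N\le r\le B,\quad\hat\theta_i\le B,\quad\sigma\ge\sigma_0,\quad r^\alpha\le\iota_0\sigma,\quad L\le(1-\tau)k_2\sigma.$$
*Then $\mathcal N\le K_0r$ for all $t\ge t_0$, and $\mathcal N$ and all $\hat\theta_i$ vanish identically after a finite time.*

*Proof.* Work first on the maximal interval where $\mathcal N\le K_0r$. There $\|e\|+\|\dot e\|\le Kr$, and (3) gives $\rho\le K$. All constants are independent of $r$ and of $\sigma\ge\sigma_0$. The vector $x=\operatorname{sig}^v(a)=-(w+\ell)/\sigma$ satisfies
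$$\dot x=-k_2\operatorname{sat}(\operatorname{sig}^b(s))-\frac{k_1\psi+K_Ie+\dot\ell+\dot\sigma x}{\sigma}.\tag{10}$$
By (H), $\|\dot x\|\le Kr^b$. Therefore $\|\dot a\|\le Kr^{1-v+b}\le Kr^{v+\alpha}$.

*Step 1: $s$ approaches $a$.* We use the patch of [1] in the proof only, at a scale tied to $r$. For $0<\delta\le1$, choose $\varepsilon$ with $\|\lambda_3\|\varepsilon^\gamma=\delta r$, and put
$$p=\dot e+\lambda_1e+\lambda_3\Delta_\varepsilon(e),\qquad\eta=p-a.$$
Lemma 1 gives $|p-s|_\infty\le\delta r$ and $\|\dot\Delta_\varepsilon\|\le K_\delta r^{2-1/\gamma}$, where $K_\delta$ may depend on $\delta$. Since the model is $C^1$ and the reference is bounded,
$$M\ddot e=-\sigma\big(\operatorname{sig}^v(s)-\operatorname{sig}^v(a)\big)+O(r).$$
Hölder continuity of $\operatorname{sig}^v$ now gives
$$\begin{gathered}
M\dot\eta+C\eta=-\sigma\big(\operatorname{sig}^v(p)-\operatorname{sig}^v(a)\big)+\varphi,\\
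\|\varphi\|\le K\sigma(\delta r)^v+K_\delta r^{v+\alpha}\le\sigma r^v(K\delta^v+K_\delta\iota_0).
\end{gathered}$$
On $[-(K_0+1)r,(K_0+1)r]$, the slope of $\operatorname{sig}^v$ is at least $cr^{v-1}$. By Property 3, $H=(\eta^TM\eta)^{1/2}$ satisfies
$$\dot H\le-c\sigma r^{v-1}\big[H-r(K\delta^v+K_\delta\iota_0)\big].$$
Initially $|\eta|_\infty\le3r$. Choosing $\delta$ and then $\iota_0$ small gives
$$|s-a|_\infty\le K_1r\exp\big(-cr^{v-1}(t-t_0)\big)+r/24.\tag{11}$$

*Step 2: $a$ and $e$ decrease.* Suppose $|s-a|_\infty\le h$, where $h\ge r/12$. If $|a_j|\ge2h$, then $s_j$ has the sign of $a_j$ and $|s_j|\ge r/12$. The terms $k_1\psi_j$ and $\dot\sigma x_j$ in (10) then only decrease $|x_j|$. Hence
$$\frac d{dt}|a_j|^v\le-k_2\min\{1,(r/12)^b\}+\frac{L+Kr}\sigma\le-cr^b.\tag{12}$$
For the last inequality, use $L=0$ if $b>0$, and $L/\sigma\le(1-\tau)k_2$ if $b=0$. Then use $r/\sigma\le\iota_0r^{1-\alpha}\le K\iota_0r^b$, decreasing $\iota_0$ if necessary.

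Similarly, if $|s|_\infty\le3h$ and $\lambda_{3j}|e_j|^\gamma\ge6h$, the definition of $s$ gives
$$\frac d{dt}|e_j|\le-3h.\tag{13}$$

*Step 3: iteration.* By (11), we may take $h=(K_1+1)r$ from time $t_0$. Then (12) and (13) give $|a|_\infty\le2h$, $|s|_\infty\le3h$ and $\mathcal N\le6h<K_0r$. Thus the maximal interval is $[t_0,\infty)$.

After a time $Kr^{1-v}$, (11) allows $h=r/12$. After a further $Kr^{v-b}$, (12) gives $|a|_\infty\le2h$ and $|s|_\infty\le3h$. After a further $Kr^{1/\gamma-1}$, (13) gives $\mathcal N\le6h=r/2$.

The bound on $\rho$ and the conditions on $\sigma$ persist, so the argument repeats with the same constants for $r/2,r/4,\dots$. The durations are summable, and $\mathcal N=0$ after a finite time. From then on $\dot{\hat\theta}_i=-\beta_i\hat\theta_i^v$, so the gains also vanish in finite time. ∎

**Theorem 3.** *Consider (1), (3), (7) under the assumptions of Section II, (8) and (H). Let $Z=(e,\dot e,w+\ell,\hat\theta)$.*

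*(a) If $\sigma$ is constant and $k_2\sigma>L$, then $Z=0$ is locally finite-time stable. No further gain condition is needed.*

*(b) There is $\sigma^*$, independent of the initial state, such that $Z$ vanishes identically after a finite time along every solution on which $\sigma\ge\sigma^*$ at some time.*

*(c) On each interval $[j,j+1)$, $j=1,2,\dots$, let $\dot\sigma=k_3$ if $s$ was not identically zero on $[j-1,j]$. At all other times let $\dot\sigma=0$. Then, for all gains and every initial state, $Z$ vanishes identically after a finite time and $\sigma$ is eventually constant.*

*Proof.* (a) For constant $\sigma$, $\mathcal N$ is small exactly when $(e,\dot e,w+\ell)$ is small. Lemma 3 thus applies near $Z=0$. Moreover, (3) gives $\hat\theta_i\le\max\{\hat\theta_i(t_0),(Kr/\beta_i)^{1/v}\}$. This proves stability and finite-time convergence.

(b) By Lemma 2, there is $B$ such that eventually $\mathcal N,\hat\theta_i\le B$ whenever $\sigma\ge1$. Take $\iota_0$ from Lemma 3 with $\sigma_0=1$ and $\tau=1/2$, and set
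$$\sigma^*=\max\{1,\ 2L/k_2,\ B^\alpha/\iota_0\}.$$
Lemma 3 eventually applies with $r=B$.

(c) If $\sigma\ge\sigma^*$ at some time, then (b) applies, after which $\sigma$ stops growing. Otherwise $\sigma$ grows on only finitely many intervals, so eventually $s\equiv0$. Then $\dot e=-\lambda_1e-\lambda_3\operatorname{sig}^\gamma(e)$ and $\dot{\hat\theta}_i=-\beta_i\hat\theta_i^v$, so $e$ and $\hat\theta$ vanish in finite time. After that, (1) gives $w=-\ell$. ∎

**Remark 3 (Gain condition).** Exact tracking forces $\psi=0$ and $\dot w=-\dot\ell$, hence $|\dot\ell|_\infty\le k_2\sigma$. With $L$ the least Lipschitz constant, the condition in (a) is therefore sharp up to equality. For constant loads it always holds. Adding a constant to $d$ only translates $w$, so one $\sigma^*$ serves all constant loads at a given set point.

**Remark 4 (Relation to earlier designs).** The term $k_1\psi$ is a form of the classical automatic reset [15]. Increasing a gain until convergence is detected is also a known device, used in [10]. The boundary point $(\gamma,v,b)=(2/3,1/2,0)$ of (8) gives the exponents of the homogeneous continuous terminal algorithm in [7]. At that point, the three stages in the proof of Lemma 3 have the same time scale. The strict inequalities in (8) make the first stage faster than the other two near $Z=0$. This removes the need to match the gains to each other and to the inertia.

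## V. Implications for ArduPilot

The five ArduPlane loops in [1, Table I] all use $\gamma=10^{-3}$ and $v<1$. If such a loop is modeled by (1) with $n=1$ and runs (2)–(3) as written, Theorem 1 makes its trim unstable at every nonzero load. By Theorem 2, raising $\gamma$ alone does not stabilize all loads.

These conclusions are compatible with convergence to a residual set, and with the improved transients reported in [1]. The excursion $\delta$ may be small, and the loads in Theorem 2(a) may exceed those met in flight. No simulations or software-in-the-loop tests were run for this work.

## VI. Conclusions and future work

With one degree of freedom, the augmentation in [1] admits a tuning that stabilizes every trim exactly when $\gamma\ge1/2$ and $v=1$. With the integral action redesigned, the same adaptive law gives global exact finite-time tracking in every dimension, under (8), (H) and the assumptions of Section II. Its fractional leakage then returns the gains $\hat\theta_i$ to zero in finite time.

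The analysis assumes exact measurements and unsaturated actuators. In particular, the test $s\equiv0$ in Theorem 3(c) would need a tolerance under noise, and the resulting accuracy remains to be quantified. A full classification of the stable trims of (2)–(3) for $n\ge2$ is also open.
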